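# Reinforcement Learning with Untrusted Heuristics: PAC Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A table of initial action values can reduce the sample complexity of exploration in a finite Markov Decision Process (MDP), provided that the table never underestimates $Q^*$. We study the cost of dropping this assumption. Let $S$ and $A$ count states and actions, let $H=1/(1-\gamma)$, and fix $\kappa\in(0,1]$. We give a randomized variant of R-MAX that accepts any table with entries in $[0,H]$. With high probability, it makes no $\varepsilon$-mistakes if the table is exact, and at most a polynomial times $e^{(1+\kappa)\beta/\varepsilon}$ if the table is too low by an unknown amount $\beta$.

The exponent is sharp. Suppose that $\beta/\varepsilon$ is large but small compared with $\min\{S,H,H/\varepsilon\}$, and that $\ln S$ is small compared with $H$. Then every algorithm makes either $\Omega(SAH^3/\beta^2)$ mistakes with an exact table, or $e^{(1-\kappa)\beta/\varepsilon}$ mistakes with one that is off by at most $\beta$. For small $\varepsilon$, we also match the first quantity up to logarithms. In this range, an algorithm with worst-case bound $\zeta$ needs $\tilde\Theta(SAH^3/(\varepsilon\ln\zeta)^2)$ mistakes even when its heuristic is perfect.

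**Keywords:** reinforcement learning, PAC-MDP, exploration, admissible heuristics, transfer, sample complexity

## 1. Introduction

A learning agent often starts with a guess at the optimal action values. Strehl, Li, and Littman (2009) showed that such a heuristic can shrink the sample complexity of exploration, which counts the timesteps on which the agent's policy is not $\varepsilon$-optimal. Their bounds need the heuristic to be admissible. If a single entry is too low, R-MAX and Delayed Q-learning may never try the best action and may err forever.

Heuristics taken from simulators, earlier tasks, or function approximators rarely come with a proof of admissibility. It is therefore natural to ask for an algorithm that profits from a correct heuristic and still has polynomial sample complexity with a wrong one.

There is reason for hope. In a bandit problem, trying a random arm with probability $\varepsilon$ loses at most $\varepsilon$ and is not a mistake. A randomized agent can thus check its heuristic forever without being charged.

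We show that this hope fails in MDPs, and we find the rate at which it fails. Roughly, an agent that makes no mistakes can complete a short path of total cost $\beta$ with probability $e^{-\beta/\varepsilon}$, and no more. It must either pay to check its heuristic or wait exponentially long to discover an error.

The rest of this section states the results, the model, and related work. Section 2 describes the algorithm and Section 3 analyzes it. Section 4 proves the lower bound and its consequences.

### 1.1 Main Results

Let $\beta$ be the largest amount by which the heuristic $U$ falls below $Q^*$. Our algorithm, Tempered R-MAX, does not know $\beta$. It takes a constant $\kappa\in(0,1]$ and an *audit scale* $b\in[\varepsilon,H]\cup\{\infty\}$. Theorem 6 gives the following high-probability bounds.

| Heuristic | Sample complexity |
|---|---|
| Exact | $Z_b=\tilde O\left(SAH^3/b^2+S^2AH^2/b\right)$, with $Z_\infty=0$ |
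| Admissible | $Z_b+\tilde O\left(N_USH^6/\varepsilon^3\right)$ |
| Arbitrary | $\tilde O\left(S^2AH^9/\varepsilon^5\right)\cdot\exp\left((1+\kappa)\min\{\beta,b\}/\varepsilon\right)$ |

Here $N_U$ is the number of pairs with $U(s,a)\ge V^*(s)-\varepsilon$. For $b=\infty$, the middle row is the R-MAX bound of Strehl et al. (2009) with $V_{\max}=H$. That bound is therefore compatible with a finite guarantee for every heuristic.

Theorem 12 is the lower bound. It assumes, for a small constant $c_\kappa>0$, that

$$A\ge2,\qquad \ln S\le c_\kappa H,\qquad 1/c_\kappa\le\beta/\varepsilon\le c_\kappa\min\{S,H,H/\varepsilon\}. \tag{1}$$

It exhibits one MDP $M_0$, which may be disclosed to the algorithm in full. With constant probability, every algorithm makes either $\Omega(SAH^3/\beta^2)$ mistakes in $M_0$, or $e^{(1-\kappa)\beta/\varepsilon}$ mistakes in an MDP whose action values are within $\beta$ of those of $M_0$. Since $\kappa$ is arbitrary, the constant in our exponent cannot be improved.

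Together, the bounds determine a trade-off. Among algorithms that make at most $\zeta$ mistakes whatever the heuristic, the best achievable guarantee for an exact heuristic is

$$\tilde\Theta\left(\frac{SA}{\varepsilon^2(1-\gamma)^3\ln^2\zeta}\right).$$

The hidden logarithms do not involve $\zeta$. Corollary 15 proves this for $A\ge 2$ and $\ln S\le cH$, when $\zeta$ exceeds a fixed polynomial and $\ln\zeta\le c\min\{S,H,H/(S\varepsilon)\}$.

For small $\varepsilon$, learning with no heuristic at all costs $\tilde\Theta(SAH^3/\varepsilon^2)$ (Lattimore and Hutter, 2012; Zhang et al., 2021). So in this range, and in the worst case over MDPs, *an algorithm that stays PAC-MDP under wrong heuristics gains only logarithmic factors from a perfect one*. The same construction shows that one unannounced change in the MDP can force exponentially many mistakes (Corollary 16).

### 1.2 Markov Decision Processes

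We consider an MDP with $S$ states, $A$ actions, rewards in $[0,1]$, and discount factor $\gamma\in[0,1)$. The agent follows a single trajectory, with no resets.

For a pair $x=(s,a)$, let $R(x)$ be the mean reward and $T_x$ the next-state distribution. We write $T_xf$ for the mean of a function $f$ under $T_x$. The optimal values are $V^*$ and $Q^*$, and the *gap* of a pair is $\Delta(s,a)=V^*(s)-Q^*(s,a)$.

### 1.3 Heuristics

A **heuristic** is any table $U$ with entries in $[0,H]$. Its **deficit** is

$$\beta=\max_x\,[Q^*(x)-U(x)]_+ .$$

It is *admissible* if $\beta=0$ and *exact* if $U=Q^*$. The algorithm is not told whether either property holds.

### 1.4 PAC-MDP Model

Algorithms may be randomized. Let $\mathcal F_t$ contain the trajectory up to the state $s_t$, together with all coins that the algorithm tossed before timestep $t$. The value of the algorithm's current non-stationary policy is

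$$V^{\mathcal A_t}(s_t)=\mathbf E\Big[\sum_{k\ge0}\gamma^kr_{t+k}\,\Big|\,\mathcal F_t\Big].$$

**Definition 1** *(Kakade, 2003) The loss at time $t$ is $Y_t=V^*(s_t)-V^{\mathcal A_t}(s_t)$. Timestep $t$ is a **mistake** if $Y_t>\varepsilon$. The **sample complexity** is the number of mistakes in the infinite run.*

Because we condition on past coins, an agent cannot hide a decision to explore that it has already made. The lower bound also holds if one conditions on the trajectory alone, since that amounts to an algorithm whose coins affect only its current action.

We have $Y_t\ge0$, and the Bellman equation gives

$$Y_t=\mathbf E\left[\Delta(s_t,a_t)+\gamma Y_{t+1}\mid\mathcal F_t\right]. \tag{2}$$

### 1.5 Related Work

R-MAX is due to Brafman and Tennenholtz (2002). Our starting point is its analysis with admissible heuristics by Strehl et al. (2009). Mann and Choe (2012) weaken admissibility, but the shortfall then degrades the guaranteed accuracy. Other PAC-MDP transfer methods use assumptions or estimates that make the transferred knowledge correct with high probability (Brunskill and Li, 2013; Abel et al., 2018; Lecarpentier et al., 2021). We know of no earlier trade-off for the sample complexity of exploration with unrestricted advice.

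Weighing performance under good advice against performance under bad advice is standard for algorithms with predictions (Lykouris and Vassilvitskii, 2018). Golowich and Moitra (2022) study regret for Q-learning with possibly wrong predictions of $Q^*$. Lattimore (2015) determines the price of favoring one arm of a bandit, which is polynomial. Dann et al. (2017) show that finite PAC bounds can conflict with sublinear expected regret.

Several of our tools have precedents:

- Rare exploration under a near-optimality constraint is central to incentivized exploration (Mansour et al., 2015; Simchowitz and Slivkins, 2021). Cohen et al. (2019) use exploratory bursts that are continued at random.
- Our audits use the $1/n$ exploration rewards of Ménard et al. (2021) and a total-variance argument in the style of Azar et al. (2013).
- The hard MDP uses slow rewarding states as in Lattimore and Hutter (2012) and a tree as in Domingues et al. (2021).
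- Lemmas 2 and 14 are relatives of the exponential-moment lemma of Khas'minskii (1959).

## 2. The Algorithm

Tempered R-MAX has three modes. In *greedy* mode it acts like R-MAX with heuristic $U$. A *probe* heads for places where information is missing, but gives up at random often enough to stay nearly optimal. An *audit* explores without regard to reward, in order to expose deficits larger than $b$.

The inputs are $\varepsilon\in(0,H)$, $\delta\in(0,1/2)$, $\kappa$, $b$, and $U$. Set

$$\varepsilon_1=\frac{\kappa\varepsilon}{22},\qquad \eta=\frac{\varepsilon_1}{H},\qquad \theta=\varepsilon-11\varepsilon_1,\qquad \rho=\frac{\eta}{\varepsilon}.$$

Let $m$ be the least power of two such that

$$m\ge\frac{100\,S\iota H^2}{\eta^2},\qquad\text{where}\quad \ell=1+\log_2m,\quad \iota=\ln\frac{32S^2A\ell}{\delta\eta}.$$

### 2.1 The Model and the Action Values

Let $n(x)$ be the largest number in $\{0,1,2,4,\dots,m\}$ that does not exceed the visit count of $x$. The estimates $\hat R(x)$ and $\hat T_x$ use the first $n(x)$ samples. If $n(x)=0$, they describe a self-loop with reward zero. A pair is **known** if $n(x)=m$. A change in some $n(x)$ is a **refresh**.

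The algorithm keeps a table $Q$, initially $U$, and we write $V(s)=\max_aQ(s,a)$. To **re-solve** $Q$ is to replace it by the solution of the R-MAX equations:

$$Q(x)=\hat R(x)+\gamma\hat T_xV\quad(x\text{ known}),\qquad Q(x)=U(x)\quad(x\text{ unknown}).$$

We re-solve only if the heuristic is discarded or some known pair violates its equation by more than $\eta$. So at every timestep, $Q=U$ on unknown pairs, known pairs have residual at most $\eta$, and $0\le Q\le H$.

### 2.2 Audits

Let $\tilde Q$ be the optimal action-value function of the full empirical model. Put $u(x)=\min\{1,S\iota/n(x)\}$, and let $W$ solve

$$W(x)=u(x)+(1-u(x))\,\gamma\hat T_xW,\qquad W(s)=\max_aW(s,a).$$

Then $0\le W\le1$. A state is **certified** if $W(s)\le\alpha$, where

$$\frac1\alpha=\frac{8H}{b}+\frac{512H^2}{Sb^2}.$$

If $\tilde Q(s,a)-Q(s,a)>b/2$ at a certified state, the algorithm **discards** the heuristic by setting $U\equiv H$. When $b=\infty$, all states count as certified and nothing is discarded.

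### 2.3 Probes

The **toll** $g(s,a)$ is $V(s)-Q(s,a)$, rounded up to a multiple of $\eta$. Budgets lie in $\mathcal B=\{0,\eta,\dots,\lceil H/\eta\rceil\eta\}$.

The **search problem** is the following MDP on pairs $(s,B)$ of a state and a budget.

1. If $s$ is not certified, the search succeeds.
2. Otherwise an action $a$ is chosen. If $g(s,a)>B$, the search fails.
3. Otherwise, if $(s,a)$ is unknown, the search succeeds.
4. Otherwise a next state $s'$ is drawn, and the search moves to $(s',B-g(s,a))$.

Success after $k$ moves has payoff $\gamma^k$, and all other outcomes have payoff zero. Let $\pi$ be an optimal stationary policy for this problem under $\hat T$.

**Algorithm 1** Tempered R-MAX

```
Q ← U;  mode ← greedy;  compute Q̃, W, g, π
for t = 1, 2, 3, ... with current state s do
    if mode ≠ audit then, with probability ρ,
        launch a new probe: mode ← probe, B ← uniform element of 𝓑
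    if mode = probe then
        a ← π(s,B)
        if s is certified and g(s,a) > B then mode ← greedy
        else
            fee ← g(s,a) if s is certified and (s,a) is known, else H
            with probability θ/(θ + fee) pay the fee, else mode ← greedy
            if the fee was paid and s is not certified then mode ← audit
    take one action, according to the mode:
        greedy: a maximizer of Q(s,·)
        probe:  a, and set B ← B − g(s,a)
        audit:  a maximizer of W(s,·)
    record the reward and the next state
    if mode = probe and the pair played was unknown then mode ← greedy
    if mode = audit then, with probability 1 − γ, mode ← greedy
    if the new sample causes a refresh then
        mode ← greedy;  recompute R̂, T̂, Q̃, W
        if a known pair has residual above η then re-solve Q
        if the discard test fires then U ← H and re-solve Q
        recompute g, π
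end for
```

Fees are only bookkeeping. Paying the fee at an uncertified state, or for an unknown pair, is called a **gamble**. A gamble ends the probe, and it either starts an audit or samples an unknown pair. A timestep is **ordinary** if it does not begin in audit mode.

## 3. PAC-MDP Analysis

We first collect some general tools and then bound the computation and the mistakes.

### 3.1 General Tools

**Lemma 2** *Let $I_t\in\{0,1\}$ be $\mathcal F_t$-measurable. Suppose that $K\ge1$ and $\mathbf E[\sum_{k\ge t}I_k\mid\mathcal F_t]\le K$ for all $t$. Then $\sum_tI_t\le\lceil2K\rceil\lceil\log_2(1/\delta)\rceil$ with probability at least $1-\delta$.*

**Proof** Let $\tau_i$ be the time of the $(i\lceil2K\rceil+1)$-th one. By Markov's inequality at the stopping time $\tau_i$, we have $\Pr(\tau_{i+1}<\infty\mid\tau_i<\infty)\le1/2$. Hence $\Pr(\tau_i<\infty)\le2^{-i}$. ■

The next lemma explains the acceptance probability in Algorithm 1. However much a probe has paid so far, it expects to pay at most $\theta$ more.

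**Lemma 3** *Let $c_k$ be the fee paid at timestep $k$, or zero if none is paid. For every $t$,*

$$\mathbf E\Big[\sum_{k\ge t}\gamma^{k-t}c_k\,\Big|\,\mathcal F_t\Big]\le\theta+\varepsilon_1 .$$

**Proof** We claim that the next $i$ fees of any one probe have conditional expected sum at most $\theta$. This is clear for $i=0$. If it holds for $i$ and the next fee offered is $c$, then the next $i+1$ fees have expected sum at most $\frac{\theta}{\theta+c}(c+\theta)=\theta$.

So the probe in progress contributes at most $\theta$. Each timestep launches a new probe with probability at most $\rho$. New probes therefore contribute at most $\rho H\theta\le\varepsilon_1$. ■

**Definition 4** *A timestep is **valid** if every estimate formed before it, from $n\ge1$ samples of a pair $x$, satisfies two conditions. First, for all $s'$,*

$$|\hat T_x(s')-T_x(s')|\le\sqrt{2T_x(s')\iota/n}+\iota/n. \tag{3}$$

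*Second, for both the reward and the variable $V^*(s')/H$, the true mean $\mu$, empirical mean $\hat\mu$, and empirical variance $\hat\sigma^2$ satisfy*

$$|\hat\mu-\mu|\le\sqrt{2\hat\sigma^2\iota/n}+3\iota/n. \tag{4}$$

**Lemma 5** *The event $F$ that some timestep is invalid has probability at most $\delta\eta/4$. At a valid timestep, every known pair satisfies*

$$|\hat R(x)-R(x)|+H\|\hat T_x-T_x\|_1\le\eta, \tag{5}$$

$$|Q(x)-R(x)-\gamma T_xV|\le2\eta. \tag{6}$$

**Proof** Draw in advance an independent sequence of outcomes for each pair. By Bernstein's inequality, each instance of (3) fails with probability at most $2e^{-\iota}$. For i.i.d. variables in $[0,1]$, inequality (4) fails with probability at most $3e^{-\iota}$ (Audibert et al., 2009, Theorem 1). A union bound gives $\Pr(F)\le8S^2A\ell e^{-\iota}=\delta\eta/4$.

Let $y=\sqrt{S\iota/m}\le\eta/(10H)$. For a known pair, (3) and Cauchy–Schwarz give $\|\hat T_x-T_x\|_1\le\sqrt2y+y^2$, and (4) gives $|\hat R(x)-R(x)|\le y+3y^2$. This proves (5). Adding the empirical residual, which is at most $\eta$, gives (6). ■

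### 3.2 Computational Complexity

Planning occurs at the start and at the refreshes, of which there are at most $SA\ell$. Each of $Q$, $\tilde Q$, $W$, and $\pi$ is obtained from a discounted MDP with $O(S|\mathcal B|)$ states. Policy iteration solves such an MDP exactly, in a number of arithmetic operations polynomial in its size and $H$ (Ye, 2011). Space and per-timestep computation are thus polynomial in $S$, $A$, $H$, $1/(\kappa\varepsilon)$, and $\ln(1/\delta)$.

### 3.3 Sample Complexity

Here $\tilde O$ hides logarithms of $S$, $A$, $H$, $H/\varepsilon$, $1/\kappa$, and $1/\delta$.

**Theorem 6** *Run Tempered R-MAX in any MDP, with a heuristic $U$ of deficit $\beta$. There is a quantity*

$$Z_b=O\left(\iota\,\ell\,\ln\frac1\delta\,\left(\frac{SAH^3}{b^2}+\frac{S^2AH^2}{b}\right)\right),\qquad Z_\infty=0,$$

*such that the following bounds on the sample complexity hold with probability at least $1-\delta$.*

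1. *If $U$ is exact, it is at most $Z_b$.*
2. *If $U$ is admissible, it is at most $Z_b+\tilde O\left(N_USH^6/(\kappa\varepsilon)^3\right)$.*
3. *For every $U$, it is at most*

$$\tilde O\left(\frac{S^2AH^9}{(\kappa\varepsilon)^5}\right)\exp\left(\frac{(1+\kappa)\min\{\beta,b\}}{\varepsilon}\right).$$

The first two lemmas concern audits and assume $b<\infty$.

**Lemma 7** *At a valid timestep, $|\tilde Q(s,a)-Q^*(s,a)|\le b/4$ for every certified state $s$ and every action $a$.*

**Proof** Put $v=V^*/H$, $\nu=b/(32H)$, and $C=1+2/(\nu S)$, so that $C\alpha=b/(8H)$. Consider a pair $x=(s,a)$ with $u(x)<1$, and define

$$z=\left|(1-\gamma)\hat R(x)+\gamma\hat T_xv-Q^*(x)/H\right|.$$

Let $\hat\sigma^2$ be the variance of $v$ under $\hat T_x$. Since $\nu\le1/6$, inequality (4) and the AM–GM inequality give

$$z\le\nu\left(\gamma\hat\sigma^2+1-\gamma\right)+\frac{\iota}{\nu\,n(x)}.$$

On $[0,1]$, the function $\phi(y)=2y-y^2$ is increasing, concave, and 2-Lipschitz, with $\phi(0)=0$. Therefore

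$$\gamma\hat\sigma^2+\gamma\hat T_x\phi(v)=\gamma\phi(\hat T_xv)\le\phi(\gamma\hat T_xv)\le\phi(v(s))+2z.$$

Let $\psi=1+\phi(v)$. Combining the last two displays and using $2\nu\le1/2$, we get

$$z\le2\nu\left(\psi(s)-\gamma\hat T_x\psi\right)+(C-1)\,u(x). \tag{7}$$

Now let $E=|\tilde Q-Q^*|/H$ on pairs, and let $E(s)=\max_aE(s,a)$. Let $d\ge0$ be the least number such that

$$E(s,a)\le2\nu\psi(s)+CW(s,a)+d\qquad\text{for all }(s,a).$$

If $u(x)=1$, then $E(x)\le1\le CW(x)$. Otherwise $E(x)\le\min\{1,\,z+\gamma\hat T_xE\}$, and (7) yields

$$E(x)\le u(x)+(1-u(x))\left(z+\gamma\hat T_xE\right)\le2\nu\psi(s)+CW(x)+\gamma d.$$

Thus $d\le\gamma d$, so $d=0$. At a certified state, $E\le4\nu+C\alpha=b/(4H)$. ■

**Lemma 8** *Given $\mathcal F_t$, the expected number of audits started at valid timesteps from $t$ onward is at most $K_{\rm aud}=28S^2A\iota\ell/\alpha$.*

**Proof** Let $\chi(y)=y+y^2$. On $[0,1]$ it is increasing, convex, and 3-Lipschitz, with $\chi(0)=0$. We claim that the pair $x$ played by an audit in state $s$ satisfies

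$$\chi(W(s))\le12\,u(x)+\gamma T_x\chi(W). \tag{8}$$

This is immediate if $u(x)=1$. Otherwise let $\sigma^2$ be the variance of $W$ under $T_x$. Center $W$ at $T_xW$, and apply (3) and Cauchy–Schwarz:

$$|(\hat T_x-T_x)W|\le\sqrt{2\sigma^2u(x)}+u(x)\le\sigma^2/4+3u(x).$$

Since $T_x\chi(W)=\chi(T_xW)+\sigma^2$, it follows that $\chi(\hat T_xW)\le T_x\chi(W)+9u(x)$. The definition of $W$ gives $\chi(W(s))\le3u(x)+\gamma\chi(\hat T_xW)$. This proves (8).

An audit starts where $W(s)>\alpha$. It continues with probability $\gamma$ after each step, unless a refresh ends it. Iterating (8) gives

$$\alpha\le\mathbf E\Big[12\sum_{\text{steps of the audit}}u(x_k)+2\cdot\mathbf 1\{\text{the audit causes a refresh}\}\Big].$$

The expected length of an audit is at most $H$. Known pairs therefore contribute at most $12HS\iota/m$ to the right side. This is at most $\alpha/2$, because $\eta\le b/(22H)$ and $\alpha\ge b^2/(520H^2)$.

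An unknown pair is visited at most $\max\{1,n\}$ times while $n(x)=n$. Over the whole run, the values of $u$ at its visits thus sum to at most $S\iota\ell$. There are also at most $SA\ell$ refreshes. So each audit uses, in expectation, at least $\alpha/2$ out of a total of at most $14S^2A\iota\ell$. ■

Write $\beta_*=\min\{\beta,b\}$.

**Lemma 9** *At a valid timestep:*

*(a) $Q^*-Q\le\max\{\beta,2\varepsilon_1\}$ on all pairs.*

*(b) $Q^*-Q\le\beta_*+2\varepsilon_1$ on all pairs at certified states.*

*(c) An admissible heuristic has not been discarded, and an exact heuristic gives $Q=Q^*$.*

**Proof** Let $d=\max_x(Q^*-Q)(x)$. If the maximum occurs at an unknown pair, then $d\le\beta$. Otherwise (6) gives $d\le2\eta+\gamma d$, so $d\le2\varepsilon_1$. This proves (a), and it shows that $d\le2\varepsilon_1$ after a discard.

If $b<\infty$ and there has been no discard, Lemma 7 gives $Q^*-Q\le3b/4$ at certified states. Together with the preceding bounds, this proves (b).

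For admissible $U$, the quantity in the discard test is at most $b/4+2\varepsilon_1\le b/2$. For exact $U$, inequality (5) also keeps every residual at most $\eta$, so $Q$ is never re-solved. ■

For an ordinary timestep $t$, let $\tau\ge t$ be the first timestep at which the agent gambles or plays an unknown pair in greedy mode. Call the latter an **escape**, and define

$$p_t=\mathbf E\left[\gamma^{\tau-t}\,\mathbf 1\{\tau\text{ is an escape}\}\mid\mathcal F_t\right].$$

**Lemma 10** *If a valid ordinary timestep $t$ is a mistake, then $p_t\ge\eta$ or $V^*(s_t)-V(s_t)\ge7\varepsilon_1$.*

**Proof** Only known pairs are played from $t$ until just before $\tau$, so no table changes. By (6), each of these steps satisfies

$$V(s_k)\le R(x_k)+\gamma T_{x_k}V+c_k+2\eta.$$

Sum with discounting and take expectations. At time $\tau$, use $V(s_\tau)\le H$, which is the fee paid if that step is a gamble. Rewards are nonnegative, so Lemma 3 gives

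$$V(s_t)-V^{\mathcal A_t}(s_t)\le\theta+3\varepsilon_1+Hp_t.$$

If neither conclusion holds, then $Y_t\le\theta+11\varepsilon_1=\varepsilon$. ■

Under the second alternative, optimism has failed. We show that a probe then has a chance to make progress.

**Lemma 11** *Let $t$ be valid and ordinary, with $V^*(s_t)-V(s_t)\ge7\varepsilon_1$. The conditional probability that a probe is launched at $t$ and ends in a gamble is at least*

$$q=\frac{\rho}{|\mathcal B|}\cdot\frac{\eta\,\theta}{\theta+H}\cdot\exp\left(-1-\frac{(1+\kappa)\beta_*}{\varepsilon}\right).$$

**Proof** Let $B^*$ be the least element of $\mathcal B$ that is at least $\min\{H,\beta_*+2\varepsilon_1\}$. Then $B^*\le\beta_*+3\varepsilon_1$. By Lemma 9, $Q^*-Q\le B^*$ at certified states.

Run the search problem from $(s_t,B^*)$ under the true transitions, choosing actions by an optimal policy of the true MDP. Let $D=V^*-V$. For each chosen pair $x=(s,a)$,

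$$D(s)\le Q^*(x)-Q(x)-g(x)+\eta. \tag{9}$$

If $x$ is known, (6) turns this into $D(s)\le\gamma T_xD-g(x)+3\eta$. Suppose that the search stops in state $s'$ after $N\le\infty$ moves, with tolls $g_0,\dots,g_{N-1}$. Iterating gives

$$D(s_t)\le\mathbf E\Big[\gamma^ND(s')-\sum_{k<N}\gamma^kg_k\Big]+3\varepsilon_1 .$$

We bound the bracket in three cases.

- If $N=\infty$, it is at most zero.
- On success, it is at most $\gamma^NH$.
- On failure, $s'$ is certified and the last toll offered exceeds $B^*-\sum_{k<N}g_k$. Then (9) gives $D(s')\le\sum_{k<N}g_k+\eta$, so the bracket is at most $\eta$.

As $D(s_t)\ge7\varepsilon_1$, this policy has expected search payoff at least $3\eta$. By (5), replacing $T$ with $\hat T$ changes the payoff of any stationary policy by at most $H\max_{x\text{ known}}\|\hat T_x-T_x\|_1\le\eta$. Hence $\pi$ has true expected payoff at least $\eta$.

With probability $\rho/|\mathcal B|$, a probe with budget $B^*$ is launched at $t$. Consider a successful search path with $N$ moves. The probe avoids being replaced with probability $(1-\rho)^N\ge\gamma^N$. It pays all tolls with probability

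$$\prod_{k<N}\frac{\theta}{\theta+g_k}\ge e^{-B^*/\theta},$$

and it pays the last fee with probability $\theta/(\theta+H)$. Finally, $\theta=(1-\kappa/2)\varepsilon$ gives $B^*/\theta\le1+(1+\kappa)\beta_*/\varepsilon$. ■

**Proof** (of Theorem 6) By Lemma 10, a mistake at a valid timestep is of one of three kinds. For each kind, we bound the expected number of such timesteps from any time $t$ onward, given $\mathcal F_t$. We then apply Lemma 2 with confidence $\delta/4$, and use Lemma 5 for validity.

*Timesteps that are not ordinary.* An audit has expected remaining length at most $H$. By Lemma 8, the expected count is at most $H(K_{\rm aud}+1)$. This gives $Z_b$. When $b=\infty$ there are no audits, and we put $K_{\rm aud}=0$.

*Ordinary timesteps with $p_t\ge\eta$.* Each escape has total discount weight at most $H$ in the sum of the $p_t$. There are at most $SAm$ escapes, so the expected count is at most $HSAm/\eta$.

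If $U$ is admissible, Lemma 9 shows that an escape at a valid timestep has $U(s,a)=V(s)\ge V^*(s)-2\varepsilon_1$. We may then replace $SA$ by $N_U$, which gives $\tilde O(N_USH^6/(\kappa\varepsilon)^3)$.

*Ordinary timesteps with $V^*(s_t)-V(s_t)\ge7\varepsilon_1$.* There are none if $U$ is admissible, which proves Part 2. In general, distinct probes end in distinct gambles. A probe launched at a valid timestep also gambles at a valid one, since no refresh intervenes. The expected number of these gambles is at most $SAm+K_{\rm aud}=O(SAm\ell)$. By Lemma 11, the expected count is $O(SAm\ell/q)$. Part 3 follows from

$$m=\tilde O\left(\frac{SH^4}{(\kappa\varepsilon)^2}\right),\qquad \frac1q=O\left(\frac{H^5}{(\kappa\varepsilon)^3}\right)e^{(1+\kappa)\beta_*/\varepsilon}.$$

For Part 1, Doob's maximal inequality and Lemma 5 show that, with probability at least $1-\delta/4$, we have $\Pr(F\m id\mathcal F_t)\le\eta$ for all $t$. Start from an ordinary timestep $t$, and stop at the first gamble or invalid timestep. Until then $Q=Q^*$, so every action has gap at most its fee. Summing as in Lemma 10 gives

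$$Y_t\le\theta+\varepsilon_1+H\Pr(F\mid\mathcal F_t)\le\varepsilon.$$

Thus only timesteps that are not ordinary can be mistakes. ■

## 4. A Matching Lower Bound

The next result places no restriction on computation, memory, or randomization. The algorithm may depend on $M_0$ in any way. In particular, it may be given the heuristic $Q^*_{M_0}$, an optimal policy for $M_0$, or the whole model.

**Theorem 12** *For every $\kappa\in(0,1]$ there is $c_\kappa>0$ with the following property. Whenever (1) holds, there is an MDP $M_0$ with $S$ states and $A$ actions such that every algorithm satisfies at least one of these statements.*

*(a) In $M_0$, with probability greater than $1/10$, it makes more than $c_\kappa SAH^3/\beta^2$ mistakes.*

*(b) There is an MDP $M$ that differs from $M_0$ in one transition distribution and satisfies $0\le Q^*_M-Q^*_{M_0}\le\beta$. In $M$, with probability at least $1/4$, the number of mistakes is at least*

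$$\frac{SAH^2}{\beta^2}\,e^{(1-\kappa)\beta/\varepsilon}.$$

The construction hides a prize behind a toll road. Set

$$\xi=\frac{\kappa}{20},\qquad G=(1-5\xi)\beta,\qquad L=\left\lceil\frac{G}{\xi\varepsilon}\right\rceil,\qquad p=\frac{L}{\xi H},\qquad g=\frac{G}{\xi H}.$$

For small enough $c_\kappa$, condition (1) gives

$$L+2\le S/2,\quad p\le1,\quad g\le\tfrac12,\quad \gamma\ge\tfrac12,\quad \log_2S\le\xi H,\quad \varepsilon\le\xi\beta/2,\quad \beta\le H/20.$$

The MDP $M_0$ has three parts.

- **Outcome states.** States $+$ and $-$ give rewards $1$ and $0$. Under every action, each moves to state $0$ with probability $\xi/H$ and otherwise stays. A *toss* is an action that gives reward $1/2$ and moves to $+$ or $-$. In $M_0$ every toss is fair.
- **Road.** The states are $0,\dots,L-1$. The action *go* gives reward $1/2-g$. It advances one state with probability $p$ and otherwise stays. Advancing from $L-1$ leads to the root of the tree. All other actions are tosses.
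- **Tree.** The remaining $N\ge S/2$ states form an $A$-ary tree, filled level by level. Action $a$ gives reward $1/2$ and moves to the $a$-th child. If that child does not exist, the action is a toss, which we call an *arm*.

The tree has depth at most $\xi H$, and it has $K=NA-(N-1)\ge SA/4$ arms. For an arm $j$, let $M_j$ be the same MDP, except that this arm moves to $+$ with probability $1/2+y$, where

$$y=\frac{(1+\gamma\xi)(1-\xi)\beta}{\gamma H}\le\frac{2\beta}{H}.$$

The run starts in state $0$. A new *episode* starts at each return from an outcome state. Under any algorithm, every episode ends almost surely and contains exactly one toss.

**Lemma 13** *In $M_0$, the action go has gap $g$, and all other actions have gap zero. For each $j$, we have $0\le Q^*_{M_j}-Q^*_{M_0}\le\beta$. In $M_j$, if the first timestep of an episode is not a mistake, then that episode plays arm $j$ with conditional probability at least $\xi/2$.*

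**Proof** Subtract $1/2$ from all rewards, and write $\bar V=V^*-H/2$. Solving the equations for $+$ and $-$ shows that a fair toss has centered action value $\omega\bar V(0)$, where $\omega=\gamma^2\xi/(1+\gamma\xi)\le\xi$. The biased arm has value $(1-\xi)\beta+\omega\bar V(0)$.

Always tossing at state $0$ has centered value zero, so $\bar V(0)\ge0$. Centered rewards before a toss are nonpositive. Also, from every road or tree state, a toss can be reached at no cost. It follows that on the road and the tree, $\bar V=0$ in $M_0$ and $0\le\bar V\le\beta$ in $M_j$. Passing from $M_0$ to $M_j$ raises the values of $+$ and $-$ by an amount in $[0,\xi\beta]$. The first two claims follow.

In $M_j$, consider heading straight for arm $j$. Crossing the road takes $L/p=\xi H$ steps on average, with expected total toll $G$. The arm is reached after at most $2\xi H$ steps on average. Since $\gamma^k\ge1-k/H$,

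$$\bar V(0)\ge(1-2\xi)(1-\xi)\beta-G\ge2\xi\beta.$$

If the algorithm plays $j$ in the current episode with probability $w$, its centered value at the start is at most $w\beta+\xi\beta$. Avoiding a mistake requires $w\beta+\xi\beta\ge2\xi\beta-\varepsilon$, and hence $w\ge\xi/2$. ■

Call an episode a **cheap crossing** if it reaches the tree after at most $\xi^2H$ mistakes on the road. The key lemma says that such crossings are exponentially rare.

**Lemma 14** *For any algorithm in $M_0$, given the past, an episode is a cheap crossing with probability at most*

$$q_0=\frac9\xi\,e^{-(1-7\xi)\beta/\varepsilon}.$$

**Proof** Put $\Lambda=G/\varepsilon$ and $\mu=1+\Lambda/L$. Then $\xi/2\le\mu-1\le\xi$ and $p(\mu-1)\varepsilon=g$. Count time from zero at the start of the episode, and stop when the agent leaves the road. Define

$$\Phi_t=\begin{cases}\mu^i\min\{Y_t,\varepsilon\}&\text{at road state }i,\\ (\mu-1)\mu^{L-1}\varepsilon&\text{on reaching the tree},\\ 0&\text{after a toss.}\end{cases}$$

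From road state $i$, every outcome satisfies

$$\Phi_{t+1}\le\mu^i\left(\min\{Y_{t+1},\varepsilon\}+(\mu-1)\varepsilon\,\mathbf 1\{\text{advance}\}\right).$$

Only go can advance, and it does so with probability $p$. By Lemma 13,

$$\mathbf E[\Phi_{t+1}\mid\mathcal F_t]\le\mu^i\,\mathbf E\left[\min\{Y_{t+1},\varepsilon\}+\Delta(s_t,a_t)\mid\mathcal F_t\right].$$

If $t$ is not a mistake, (2) bounds the right side by $\mu^iY_t/\gamma=\Phi_t/\gamma$. If $t$ is a mistake, the right side is at most $\mu^i(\varepsilon+g)\le e^{g/\varepsilon}\Phi_t$.

Let $X_t$ count the mistakes in this episode before time $t$. We have shown that

$$\gamma^t\,e^{-gX_t/\varepsilon}\,\Phi_t$$

is a nonnegative supermartingale up to the stopping time. Its initial value is at most $\varepsilon$.

Let $t_0=\lceil8\xi H\rceil$, so that $\gamma^{t_0}\ge1-9\xi\ge1/2$. A cheap crossing has $gX_t/\varepsilon\le\xi\Lambda$. Also $\mu^{L-1}\ge\frac12e^{(1-\xi/2)\Lambda}$. By optional stopping, a cheap crossing by time $t_0$ has probability at most

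$$\frac{2e^{\xi\Lambda}}{(\mu-1)\mu^{L-1}}\le\frac8\xi\,e^{-(1-3\xi/2)\Lambda}.$$

To remain on the road after $t_0$ steps, the agent must have fewer than $L$ advances in $t_0$ independent trials. Their mean number is at least $8L$. By the Chernoff bound, this has probability at most $e^{-3L}\le e^{-\Lambda}$. Add the two bounds and use $(1-3\xi/2)(1-5\xi)\ge1-7\xi$. ■

**Proof** (of Theorem 12) Suppose that (a) fails. Set

$$n=\left\lfloor\frac{H^2}{200\beta^2}\right\rfloor\ge\frac{H^2}{400\beta^2},\qquad J=\left\lfloor\frac{nK}{200\,q_0}\right\rfloor,$$

and consider the first $J$ episodes in $M_0$.

Each crossing that is not cheap contains more than $\xi^2H$ mistakes. For $c_\kappa\le\xi^2/32000$, there are therefore at most $nK/20$ of them, with probability at least $9/10$. By Lemma 14 and Markov's inequality, the same bound holds for cheap crossings with probability at least $9/10$.

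So with probability at least $4/5$, at most $K/10$ arms are played $n$ or more times. Let $F_j$ be the event that arm $j$ is played fewer than $n$ times in these episodes. By averaging, some $j$ has $\Pr_{M_0}(F_j)\ge0.72$.

Draw the outcomes of arm $j$ in advance. The event $F_j$ is determined by the first $n$ outcomes and by independent randomness that has the same law in $M_0$ and $M_j$. Each outcome has relative entropy $-\frac12\ln(1-4y^2)\le4y^2$. Pinsker's inequality gives

$$\Pr\nolimits_{M_j}(F_j)\ge0.72-\sqrt{2ny^2}\ge0.52.$$

Now work in $M_j$. Consider the episodes that start before the $n$-th play of arm $j$ and whose first timestep is not a mistake. They contain at most $n$ plays of $j$. By Lemma 13, their expected number is at most $2n/\xi$. With probability at least $3/4$, there are at most $8n/\xi$ of them.

Intersecting with $F_j$, we find that the algorithm makes at least $J-8n/\xi$ mistakes with probability at least $1/4$. Up to a constant depending on $\xi$, the number $J$ is at least $SA(H/\beta)^2e^{(1-7\xi)\beta/\varepsilon}$. Since $7\xi<\kappa$ and $\beta/\varepsilon\ge1/c_\kappa$, a small enough $c_\kappa$ absorbs both this constant and the term $8n/\xi$. This proves (b). ■

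We can now state the trade-off. Let $Z^*(\zeta)$ be the least $Z$ for which one algorithm has both of the following guarantees, each with probability at least $9/10$, in every MDP with $S$ states and $A$ actions:

- at most $\zeta$ mistakes, for every heuristic;
- at most $Z$ mistakes, for the exact heuristic.

**Corollary 15** *Let $0<\varepsilon<H$ and $\Xi=SAH^2/\varepsilon$. There are absolute constants $c,C>0$ such that, if $A\ge2$, $\ln S\le cH$, and*

$$C\ln\Xi\le\ln\zeta\le c\min\{S,\ H,\ H/(S\varepsilon)\},$$

*then*

$$c\,\frac{SAH^3}{\varepsilon^2\ln^2\zeta}\;\le\;Z^*(\zeta)\;\le\;C\,\frac{SAH^3\ln^2\Xi}{\varepsilon^2\ln^2\zeta}.$$

*For the lower bound, $H/(S\varepsilon)$ may be replaced by $H/\varepsilon$.*

**Proof** Apply Theorem 12 with $\kappa=1/2$ and $\beta=2\varepsilon\ln\zeta$, giving the algorithm the heuristic $Q^*_{M_0}$. Alternative (b) would violate the first guarantee. So (a) holds, which gives the lower bound.

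For the upper bound, apply Theorem 6 with $\kappa=1$, $\delta=1/10$, and $b=(\varepsilon\ln\zeta)/4$. Part 3 gives at most $\Xi^{O(1)}\sqrt\zeta\le\zeta$ mistakes. Since $b\le H/S$, the first term of $Z_b$ dominates. Finally, $\iota$ and $\ell$ are $O(\ln\Xi)$. ■

An agent's own past experience is also a form of advice, and it can go out of date.

**Corollary 16** *Assume (1), and suppose that an algorithm makes finitely many mistakes in $M_0$ with probability greater than $9/10$. Then there are an arm $j$ and an integer $J_0$ with the following property. If the MDP changes from $M_0$ to $M_j$ without notice after $J_0$ episodes, the algorithm makes at least $e^{(1-\kappa)\beta/\varepsilon}$ further mistakes with probability at least $1/4$.*

**Proof** Choose $J_0$ so that, with probability at least $9/10$, no mistake occurs in $M_0$ after episode $J_0$. Form a new algorithm that first simulates these episodes internally and then continues in the real environment. It fails alternative (a) of Theorem 12, so it satisfies (b). ■

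For $\varepsilon\le1$, taking the largest $\beta$ allowed by (1) makes this bound $e^{\Omega(\min\{S,H\})}$.

## 5. Conclusion

In the range covered by our bounds, the worst-case benefit of a heuristic comes almost entirely from the promise that it is admissible. Without the promise, an agent can spend about $SAH^3/b^2$ mistakes to rule out deficits larger than $b$. A remaining deficit $\beta$ can then cost about $e^{\beta/\varepsilon}$ mistakes. Tempered R-MAX attains the first quantity up to logarithms when $b\le H/S$, and the second with the optimal constant in the exponent.

Three questions remain open. We do not know whether the term $S^2AH^2/b$ in the cost of audits is necessary. We have not determined the trade-off when $\beta/\varepsilon$ exceeds the number of states or the horizon. Finally, probes use a model for planning, and we do not know whether a model-free algorithm can attain the same trade-off.
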